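# Lower Bounds for Perfusion Identification Problems arising in Hyperthermia

Claude

*Autonomous unpublished manuscript*

We consider the identification of the perfusion from an MR image that measures the sum of temperature and perfusion, for homogeneous tissue filling a three-dimensional cube of variable side length $L$. Let $r$ be the misfit of the reference perfusion and $\alpha\le1$ the weight of an $H^1$ regularization. For bounded reference data with perfusion bounded away from zero, the SQP method finds the unique global solution if $r\le c\alpha$, with $c$ independent of $L$. We show that this condition can hardly be relaxed. For $r$ of order $\alpha$, uniqueness can fail and continuation in $\alpha$ can get trapped. For $r\le\alpha^{1-\vartheta}$ with any $\vartheta>0$, it is NP-hard to approximate the optimal value within any constant factor. We also study temperature bounds that are valid for all perfusions consistent with the image, at a small fixed noise level and under a suitable positive lower bound on the perfusion. Nearly sharp lower temperature bounds need a number of linear solves independent of $L$. Nearly sharp upper bounds need time $2^{\Theta(L^2)}$ in the worst case, assuming the exponential time hypothesis.

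AMS MSC 2020: 65N21, 49M15, 68Q17, 92C55

Keywords: Parameter identification, SQP methods, computational complexity

## 1 Introduction

A hyperthermia treatment has to make the tumor hot enough without overheating healthy tissue. The outcome depends on the cooling by blood flow, which is not known in advance. Gänzler, Volkwein and Weiser [8] proposed to determine this perfusion from a magnetic resonance (MR) image that responds to both temperature and perfusion.

We study their model for a homogeneous tissue that fills $\Omega=(0,L)^3$, $L\in\mathbf N$, and is completely covered by the image. All material constants are set to one, and known offsets are absorbed into the data. The temperature rise $u$ and the perfusion $w$ then satisfy the bio heat transfer equation
$$-\Delta u+wu=f\quad\text{in }\Omega,\qquad \partial_\nu u+u=g\quad\text{on }\partial\Omega, \tag{1}$$
and the image is $m\approx u+w$. Let $E$ be the set of solutions $(u,w)\in H^1(\Omega)\times H^1(\Omega)$ of (1), and let $\|\cdot\|$ be the $L^2$-norm. The identification problem reads
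$$\min_{(u,w)\in E}\ J(u,w)=\frac12\|u+w-m\|^2+\frac12\|w-w_{\rm ref}\|_W^2, \tag{P}$$
where $\|v\|_W^2=\alpha\|v\|^2+\beta\|\nabla v\|^2$. We always assume $0<\beta\le\alpha\le1$. If $u_{\rm ref}$ is the temperature belonging to $w_{\rm ref}$, the initial misfit is
$$r=\|\mu\|,\qquad \mu=m-u_{\rm ref}-w_{\rm ref}. \tag{2}$$

By [8, Theorem 3.1], the SQP method converges to a local solution if $r$ is below a constant that depends on the regularization. For larger misfits, a homotopy in $\alpha$ is recommended there. We ask how large $r$ may be if a global solution is wanted, and obtain the following answers.

- For $r\le c\alpha$, bounded reference data and $w_{\rm ref}\ge1$, the SQP limit is the unique global solution (Theorem 2.1).
- At $r\asymp\alpha$, uniqueness can fail and the homotopy can get trapped, even for noise-free data. The examples have $L=O(\log(1/r))$ (Theorem 4.1).
- With $L$ part of the input, constant-factor approximation of (P) is NP-hard for $r\le\alpha^{1-\vartheta}$. Under the exponential time hypothesis (ETH), no polynomial algorithm covers a range of $r$ of larger order than $\alpha\log^{3/2}(1/\alpha)$ (Theorem 4.2).

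The same construction separates the two clinical questions. At a small fixed noise level and under a suitable constraint $w\ge\underline w>0$, the lowest temperature compatible with the image is easy to approximate. Approximating the highest one takes time $2^{\Theta(L^2)}$ under ETH (Theorem 5.1).

Conditions under which nonlinear least squares and Tikhonov functionals can be minimized globally are given in [3, 14], and Theorem 2.1 is a result of this kind. Relaxations for global coefficient identification are developed in [11]. Nonuniqueness of Ambrosetti–Prodi type for other interior data is discussed in [1, §3.2.3], and for equations of this type with many solutions we refer to [5]. The closest hardness results known to us concern an inverse problem on graphs [9] and local sampling methods for specially designed regression maps [2]. Our complexity bounds hold for all algorithms and for the fixed equation (1).

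The construction uses the reduction of weakly coupled potential wells to a lattice equation, cf. [13], and the idea of realizing a prescribed finite-dimensional system on the kernel of an elliptic operator, cf. [4]. The exponent $L^2$ is familiar from constraint satisfaction on three-dimensional grids [12].

Well-matched data are treated in §2. In §3 we encode Boolean formulas in the heat source. The consequences for (P) are derived in §4, and those for temperature bounds in §5. We discuss the scope of the results in §6.

## 2 SQP method

### 2.1 The state equation

For bounded $w\ge1$ let $A_w=-\Delta+w$ with the boundary condition $\partial_\nu y+y=0$. Its domain $D\subset H^1(\Omega)$ as an operator in $L^2(\Omega)$ does not depend on $w$. We put
$$\|h\|_*=\sup_\xi\|h\|_{L^2(\Omega\cap B(\xi,1))},\qquad G(\xi)=\frac{e^{-|\xi|}}{4\pi|\xi|}.$$
Let $\tilde h$ be the extension of $h$ to $\mathbf R^3$ by repeated even reflection. Comparison with the Neumann problem for $-\Delta+1$ gives
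$$|A_w^{-1}h|\le G*|\tilde h|. \tag{3}$$
From this and the energy estimate we obtain, uniformly in $L$,
$$\|A_w^{-1}h\|_\infty\le\|h\|_\infty,\qquad \|A_w^{-1}h\|_\infty\le C\|h\|_*,\qquad \|A_w^{-1}h\|_{H^1}\le\|h\|. \tag{4}$$

Suppose that $1\le w_{\rm ref}\in H^1(\Omega)\cap L^\infty(\Omega)$ and $|u_{\rm ref}|\le M$. In this section, constants depend only on $M$. With $A=A_{w_{\rm ref}}$, $y=u-u_{\rm ref}$ and $v=w-w_{\rm ref}$, equation (1) becomes
$$Ay+u_{\rm ref}v+yv=0. \tag{5}$$
On $E$ we have $y=-A^{-1}(uv)\in D$. In particular, $y$ depends continuously on $(u,w)\in E$ in the maximum norm.

If $\|v\|\le c$, the map $y\mapsto A^{-1}(vy)$ has norm at most $1/2$ with respect to $\|Ay\|$. Hence (5) is uniquely solvable for such $v$, and two such solutions satisfy
$$\|y_1-y_2\|_\infty+\|y_1-y_2\|_{H^1}\le C\|v_1-v_2\|. \tag{6}$$
For the same reason, $u$ is Lipschitz continuous in $f\in L^2(\Omega)$ when such a $v$ is fixed.

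### 2.2 Well-matched data

**THEOREM 2.1** *Under the assumptions of §2.1 there is $c=c(M)>0$ such that the following holds for $r\le c\alpha$. Problem (P) has exactly one global solution $(u^*,w^*)$, and the Lagrange–Newton SQP method started at $(u_{\rm ref},w_{\rm ref},0)$ converges to it quadratically. Moreover, $\|u^*-u_{\rm ref}\|_\infty\le Cr/\sqrt\alpha$.*

*Proof* As in [8] we use Kantorovich's theorem, but in a norm adapted to $\alpha$. Let $\mathcal R$ be the Riesz map of $\|\cdot\|_W$. For $x=(y,v,\lambda)\in D\times H^1(\Omega)\times D$ the optimality system is
$$\mathcal Lx+(v\lambda,\ y\lambda,\ yv)=(\mu,\mu,0), \tag{7}$$
where
$$\mathcal Lx=(y+v+A\lambda,\ \ y+v+\mathcal Rv+u_{\rm ref}\lambda,\ \ Ay+u_{\rm ref}v).$$
The SQP method is Newton's method for (7). We use the norm $|||x|||=\sqrt\alpha\|Ay\|+\|v\|_W+\|A\lambda\|$.

(i) *The linear part.* The operator $\mathcal L$ is invertible, because it belongs to a uniformly convex linear-quadratic problem. Let $\mathcal Lx=(\mu+h_1,\mu+h_2,h_3)$ with arbitrary $\mu,h_i\in L^2(\Omega)$, and set
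$$e^2=\|y+v\|^2+\|v\|_W^2,\qquad d=\|\mu\|+\alpha^{-1/2}(\|h_1\|+\|h_2\|)+\|h_3\|.$$
The first and third equations give $\|A\lambda\|\le e+d$ and $\sqrt\alpha\|Ay\|\le Me+d$. Testing with $(y,v,-\lambda)$ yields
$$e^2=(\mu,y+v)+(h_1,y)+(h_2,v)-(h_3,\lambda)\le Cd(e+d).$$
Hence $|||x|||\le Cd$.

(ii) *Convergence.* By (i), the first Newton step has length at most $Cr$. By (i) and (4), the derivative of the quadratic term in (7), multiplied by $\mathcal L^{-1}$, has Lipschitz constant $C/\alpha$. For small $c$ the product of these two numbers is less than $1/2$. Kantorovich's theorem [6, Theorem 2.1] then gives quadratic convergence to a solution $x^*$ of (7) with $|||x^*|||\le Cr$.

(iii) *Global optimality.* Let $(u,w)\in E$ satisfy $J(u,w)\le J(u^*,w^*)\le Cr^2$. Then $\|v\|$ and $\|v^*\|$ are at most $Cr/\sqrt\alpha$, so (6) applies to the differences $\delta y=y-y^*$ and $\delta v=v-v^*$. The Lagrangian is quadratic for fixed $\lambda^*$, and therefore
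$$0\ge J(u,w)-J(u^*,w^*)=\tfrac12\|\delta y+\delta v\|^2+\tfrac12\|\delta v\|_W^2+\int_\Omega\lambda^*\,\delta y\,\delta v\ \ge\ \big(\tfrac\alpha2-Cr\big)\|\delta v\|^2.$$
Thus $\delta v=0$ and $\delta y=0$. $\square$

## 3 Construction of the data

Let $\mathcal F$ be a conjunction of $n$ clauses with three literals each. The construction has a small rational parameter $\eta>0$ and a large integer parameter $R\ge R_0(\eta)$. The constants $c$, $C$ and those in $O(\cdot)$ are independent of $\mathcal F$, $\eta$ and $R$. The symbol $o(\cdot)$ refers to $R\to\infty$ for fixed $\eta$, uniformly in $\mathcal F$.

### 3.1 Patterns on a lattice

We use a finite set $X\subset\mathbf Z^3$ consisting of *main cells* and *leaves*. For $i,j\in X$ we write $i\sim j$ if $|i-j|=1$. A *pattern* $\sigma$ declares each main cell hot ($\sigma_j=1$) or cold ($\sigma_j=0$). Let $d_j$ be the number of hot main neighbors of $j$. Every main cell carries one of two rules:

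- A *blocker* must be cold and must have $d_j\le1$.
- A cell with *threshold* $k_j\in\{1,2,3\}$ may be hot only if $d_j\ge k_j$.

A pattern that obeys all rules is *valid*. The all-cold pattern is always valid.

**LEMMA 3.1** *For fixed $\eta$ one can construct in polynomial time a set $X$, rules, and a set $T$ of $N$ main cells with the following properties.*

a) *Each main cell $j$ has at most three main neighbors and exactly one adjacent leaf $j'$. Each leaf has exactly one neighbor, which is a main cell.*

b) *If $\mathcal F$ is satisfiable, some valid pattern is hot on all of $T$. Otherwise every valid pattern is cold on all of $T$.*

c) *The pattern $\sigma^0$ that is hot exactly on $T$ violates one rule only, at a cell $j_0\in T$ with $k_{j_0}=2$ and $d_{j_0}=1$.*

d) *We have $N\le Cn^{3/2}/\eta$. The set $X$ lies in a cube of side $CN^{1/3}$, and at most $C\eta N$ main cells lie outside $T$.*

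*Proof* (i) *A graph.* For each variable take one blocker and two paths, one for each of its two literals. Such a path has an initial vertex, joined to the blocker, and one further vertex for each occurrence of the literal. Take also a control path with one vertex per clause.

For each clause take two adjacent vertices, called gates. Join the first gate to the first two occurrences in the clause. Join the second gate to the third occurrence and to the control vertex of the clause. The resulting graph has $O(n)$ vertices and degree at most three.

(ii) *The main cells.* By [7], a graph with $O(n)$ vertices and degree at most six can be drawn in polynomial time in a cube of side $O(\sqrt n)$ in $\mathbf Z^3$, with internally disjoint lattice paths as edges. Dilate such a drawing by two, so that its lattice points have at most one odd coordinate.

From the last control vertex make one step in an unused direction and one step perpendicular to it. Then proceed in the third coordinate direction until the cube is left. This route does not meet the drawing. Continue it by a Hamiltonian path through an adjacent lattice cube of side $\lceil\sqrt n\,\eta^{-1/3}\rceil$.

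Finally dilate everything by four. The lattice points on the drawing are the main cells, and those on the Hamiltonian path form $T$. Two main cells are adjacent only if they are consecutive in the drawing. This gives d).

(iii) *The leaves.* Below, $d$ and $e$ are lattice vectors of length one. First give each main cell $p\in4\mathbf Z^3$ a leaf in an unused direction. At least two neighbors of $p$ remain vacant. A main cell $p+e$ can therefore be given a leaf $p+e+d$ with $d\perp e$ and $p+d$ vacant. Last, give a main cell $p+2e$ a leaf $p+2e+d$, where $d\perp e$ differs from the directions chosen at $p+e$ and $p+3e$.

Consider a face $\{0,\dots,4\}^2$ of the grid $4\mathbf Z^3$. If $(1,1)$ is the leaf of $(1,0)$, then $(0,1)$, $(1,2)$ and $(2,1)$ are vacant by these choices. The centers of faces, the midpoints of unused grid edges and the interiors of grid cubes are always vacant. By symmetry this excludes all unwanted contacts, and a) follows.

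(iv) *The rules.* Gates get threshold two. Every other main cell that is not a blocker gets as its threshold the number of its main neighbors that are not blockers.

Removing gates and blockers leaves connected sets of main cells, which we call wires. There is one wire for each literal, one link between the two gates of each clause, and the control wire, which contains $T$. The rules on a wire say that it is entirely hot or entirely cold, and that a hot wire makes its adjacent gates hot.

Suppose that a valid pattern has a hot cell in $T$. Then all second gates are hot. In each clause, therefore, the third literal or the link is hot. If the link is hot, so are the first gate and one of the first two literals. The blockers exclude complementary hot literals, so $\mathcal F$ is satisfiable.

Conversely, take a satisfying assignment. Make the control wire, all second gates and the wires of true literals hot. Make a first gate and its link hot if one of its two literals is true. This pattern is valid, which proves b). Property c) holds with $j_0$ the first cell of $T$. $\square$

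### 3.2 A quadratic system

Put $\theta_j=\frac32\eta$ for blockers and $\theta_j=1-(k_j-\frac12)\eta$ for the other main cells. For $t\in\mathbf R^X$ and each main cell $j$ define
$$P_j(t)=t_j^2-t_j+\eta\sum_{i\sim j}t_i,\qquad P_{j'}(t)=t_{j'}^2+\eta(t_j-\theta_j). \tag{8}$$
The purpose of the leaf is that $P_{j'}(t)=0$ forces $t_j\le\theta_j$.

For a pattern $\sigma$ let $t_j^\sigma=\sigma_j+(1-2\sigma_j)\eta d_j$. Inspection of the two rules shows that
$$t_j^\sigma\le\theta_j-\tfrac\eta2\ \text{ if the rule at $j$ holds},\qquad t_j^\sigma\ge\theta_j+\tfrac\eta2\ \text{ if it fails}. \tag{9}$$
If $t_j=\sigma_j+O(\eta)$ and $t_{j'}=O(\sqrt\eta)$ for all main cells, then expanding (8) gives
$$P_j(t)=(2\sigma_j-1)(t_j-t_j^\sigma)+O(\eta^{3/2}). \tag{10}$$
We measure residuals $e\in\mathbf R^X$ by $|e|_\eta=\max_j\max\{|e_j|/\eta,\ |e_{j'}|/\eta^2\}$, where $j$ runs over the main cells.

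**LEMMA 3.2** *Let $\eta$ be sufficiently small.*

a) *If $|P(t)|_\infty\le\eta$, there is a pattern $\sigma$ with $t_j=\sigma_j+O(\eta)$ at all main cells. If $|P(t)|_\eta\le1/5$, this pattern is valid.*

b) *Let $\sigma$ be valid, and let $Q_\sigma$ be the box given by $|t_j-t_j^\sigma|\le\eta/4$ and $0\le t_{j'}\le2\sqrt\eta$. For every continuous $e:Q_\sigma\to\mathbf R^X$ with $|e|_\eta\le1/5$, the equation $P(t)=e(t)$ has a solution in $Q_\sigma$.*

*Proof* a) The equation at a component of maximal modulus gives $|t|_\infty\le2$. It follows that $t_{j'}^2\le4\eta$ and $|t_j^2-t_j|\le9\eta$, which defines $\sigma$. If $|P(t)|_\eta\le1/5$, then (10) gives $|t_j-t_j^\sigma|\le\eta/4$, and the leaf gives $t_j\le\theta_j+\eta/5$. Hence $t_j^\sigma<\theta_j+\eta/2$, and $\sigma$ is valid by (9).

b) By (10), $P_j-e_j$ has opposite signs on the two faces $t_j=t_j^\sigma\pm\eta/4$. On the face $t_{j'}=0$ we have $P_{j'}\le-\eta^2/4$ by (9). On the opposite face we have $P_{j'}\ge2\eta$. The Poincaré–Miranda theorem gives a zero of $P-e$. $\square$

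We define a reference vector by $t_j^0=t_j^{\sigma^0}$ and $t_{j'}^0=(\eta\max\{\theta_j-t_j^0,0\})^{1/2}$. Let $\mathbf 1_{j_0'}$ be the unit vector of the leaf $j_0'$. Lemma 3.1 c) and (10) imply
$$P(t^0)=\tfrac12\eta^2\,\mathbf 1_{j_0'}+e^0,\qquad |e^0|_\eta\le C\sqrt\eta. \tag{11}$$
Set $b_j=1-2t_j^0$ at main cells and $b_{j'}=-2t_{j'}^0$ at leaves. Then $|b|_\infty\le1$, and for all $j\in X$
$$P_j(t^0+x)-P_j(t^0)=x_j^2-b_jx_j+\eta\sum_{i\sim j}x_i. \tag{12}$$

### 3.3 Realization by the bio heat transfer equation

Fix a smooth positive radial function $\varphi$ on $\mathbf R^3$ with $\varphi(0)=1$ and $\varphi=4\pi G$ outside the unit ball. Then $q=1-\Delta\varphi/\varphi$ vanishes outside the unit ball, and $\varphi=G*(q\varphi)$. Put $\gamma=\int\varphi^3$, and fix a smooth $\psi\ge0$ supported in the unit ball with $\int\psi\varphi^2=\gamma$. We choose both functions by explicit formulas, so that the data below can be evaluated to accuracy $1/k$ in time polynomial in $k$ and $L$. Let
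$$\tau=\frac{4\pi e^{-R}}{R},\qquad \varepsilon=\frac{\tau}{\gamma\eta}. \tag{13}$$

After a translation of $X$, the points $\xi_j=Rj$ lie in a cube $\Omega$ with $L\le CRN^{1/3}$, at distance at least $4R$ from its boundary. Write $B_j=B(\xi_j,1)$, $q_j=q(\cdot-\xi_j)$, $\psi_j=\psi(\cdot-\xi_j)$ and $\Psi=\sum_jb_j\psi_j$. The data are
$$\begin{aligned}
w_{\rm ref}&=\omega, & u_{\rm ref}&=\omega-1+\sum_jq_j-\varepsilon\Psi,\\
f&=-\Delta u_{\rm ref}+\omega u_{\rm ref}, & g&=\omega-1,\\
m&=u_{\rm ref}+\omega+\mu, & \mu&=-\frac{\eta^2\varepsilon^2}{2u_{\rm ref}}\,(\psi\varphi)(\cdot-\xi_{j_0'}).
\end{aligned} \tag{14}$$
Here $\omega\ge2$ is an integer, fixed once and for all, such that $u_{\rm ref}$, $f$ and $m$ are at least one whenever $\varepsilon\le1$. These functions and their gradients are bounded by absolute constants.

The formula $\mathcal F$ is stored in $f$. The reference perfusion is constant, and it reproduces the image exactly outside a single unit ball. Its misfit satisfies
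$$c\eta^2\varepsilon^2\le r\le C\eta^2\varepsilon^2. \tag{15}$$

For a pair $(u,w)$ let $y=u-u_{\rm ref}$ and $\rho=u+w-m$, so that $w-\omega=\rho+\mu-y$. With $H=-\Delta+1-\sum_jq_j$, equation (5) takes the form
$$\mathcal N(y):=Hy+\varepsilon\Psi y-y^2+\mu(u_{\rm ref}+y)=-\rho u. \tag{16}$$

Choose a smooth cutoff $0\le\chi\le1$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Put $\varphi_j(\xi)=\chi(|\xi-\xi_j|-2R)\,\varphi(\xi-\xi_j)$. Each of these functions has compact support in $\Omega$, and this support meets boundedly many others. By the decay of $\varphi$,
$$\sum_j\varphi_j\le C,\qquad \sum_{i\ne j}\varphi_i\le C\varepsilon\ \text{ on }B_j,\qquad \sum_{i\ne j}\int\varphi_i\varphi_j=o(1),\qquad \Big|\int h\varphi_j\Big|\le C\|h\|_*.$$
Nonadjacent centers have distance at least $\sqrt2R$. Hence
$$H\varphi_j=-\sum_{i\sim j}q_i\varphi_j+h_j,\qquad \|h_j\|_{L^1}+\|h_j\|_\infty\le Ce^{-\sqrt2R}=o(\varepsilon). \tag{17}$$
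In particular, $\|H\varphi_j\|_{L^1}\le C\varepsilon$ and $\sum_j|H\varphi_j|\le C\varepsilon$. For $i\sim j$, the identity $\varphi=G*(q\varphi)$ gives $\int q_i\varphi_i\varphi_j=\tau$.

**LEMMA 3.3** *Let $R$ be large. For $h\in L^2(\Omega)$ and $a\in\mathbf R^X$ there is a unique pair $(y,\zeta)\in D\times\mathbf R^X$ with $Hy=h+\sum_j\zeta_j\psi_j$ and $y(\xi_j)=a_j$ for all $j$. It satisfies*
$$\Big\|y-\sum_ja_j\varphi_j\Big\|_\infty+|\zeta|_\infty\le C\big(\|h\|_*+\varepsilon|a|_\infty\big). \tag{18}$$

*Proof* We first show that, for large $R$ and all $z\in D$,
$$\|z\|_\infty\le C\big(\|Hz\|_*+\max_j|z(\xi_j)|\big). \tag{19}$$
Otherwise there is a sequence of configurations with $R\to\infty$, and of functions with $\|z\|_\infty=1$, along which the bracket tends to zero. Since $A_1z=\sum_jq_jz+Hz$, estimate (4) shows that $|z|\ge c$ at a point of some $B_j$. Move $\xi_j$ to the origin.

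By interior $H^2$-estimates, a subsequence converges locally uniformly to a bounded solution $z_\infty\ne0$ of $(-\Delta+1-q)z_\infty=0$ on $\mathbf R^3$, with $z_\infty(0)=0$. We have $z_\infty=G*(qz_\infty)\in H^1(\mathbf R^3)$. Since $\varphi>0$, zero is the lowest eigenvalue of $-\Delta+1-q$ and is simple. Thus $z_\infty$ is a nonzero multiple of $\varphi$, which contradicts $z_\infty(0)=0$.

Now let $(y,\zeta)$ be a solution. Put $z=y-\sum_ja_j\varphi_j$ and $d=\|h\|_*+\varepsilon|a|_\infty$. Then (19) gives $\|z\|_\infty\le C(d+|\zeta|_\infty)$. The matrix $(\int\psi_i\varphi_j)$ is uniformly diagonally dominant, so testing with $\varphi_j$ gives $|\zeta|_\infty\le C(d+\varepsilon\|z\|_\infty)$. These two inequalities prove (18) and uniqueness.

Existence follows from the Fredholm alternative, because the system is a compact perturbation of the isomorphism $(y,\zeta)\mapsto(A_1y,\zeta)$. $\square$

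The next result is the basis of all our lower bounds.

**THEOREM 3.4** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for small $\eta$ and $R\ge R_0(\eta)$.*

a) *Let $(u,w)$ solve (1) with $w\in L^2(\Omega)$, $\|y\|_\infty\le c_0$ and $\|\rho\|_*\le r$. Then $\|y\|_\infty\le C\varepsilon$, and there is a unique pattern $\sigma$, called the pattern of $(u,w)$, such that*
$$|y-\varepsilon(\sigma_j-\sigma_j^0)\varphi_j|\le C\eta\varepsilon\quad\text{on }B_j\text{ for all main cells }j. \tag{20}$$
*If $\|\rho\|_*\le c_0r$, this pattern is valid.*

b) *Every valid $\sigma$ is the pattern of a pair in $E$ with $\rho=0$, $\|w-\omega\|_\infty\le C\varepsilon$ and $\|w-\omega\|_{H^1}^2\le C\varepsilon^2N$. If $\sigma$ is hot on $T$, the last bound improves to $C\eta\varepsilon^2N$.*

Since the all-cold pattern is valid, part b) shows that the image $m$ is always free of noise.

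*Proof* (i) *The reduced equation.* Suppose that $y\in D$ has the form
$$y=\varepsilon\sum_jx_j\varphi_j+O(\varepsilon^2)\ \text{ uniformly in }\Omega,\qquad |x|_\infty\le C. \tag{21}$$
By (17) and (13),
$$\int(Hy)\varphi_j=\int yH\varphi_j=-\varepsilon\tau\sum_{i\sim j}x_i+o(\varepsilon^2)=-\gamma\varepsilon^2\eta\sum_{i\sim j}x_i+o(\varepsilon^2).$$
Up to $o(\varepsilon^2)$, the other three terms of $\mathcal N(y)$ contribute $\gamma\varepsilon^2b_jx_j$, $-\gamma\varepsilon^2x_j^2$ and $-\frac12\gamma\varepsilon^2\eta^2(\mathbf 1_{j_0'})_j$. With (11) and (12) we obtain
$$\int\mathcal N(y)\varphi_j=-\gamma\varepsilon^2\big(P_j(t^0+x)-e_j^0+o(1)\big),\qquad j\in X. \tag{22}$$

(ii) *An a priori bound.* In the situation of a) we have $y\in D$ by (5). Let $Y=\|y\|_\infty$ and assume $Y\ge\varepsilon$. By (15) and (16), $\|Hy\|_*\le CY^2$. Lemma 3.3 with $h=Hy$ and $\zeta=0$ gives
$$\Big\|y-\sum_jy(\xi_j)\varphi_j\Big\|_\infty\le CY^2.$$
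If $c_0$ is small, it follows that $|y(\xi_j)|\ge cY$ for some $j$, and then that $|y|\ge cY$ on all of $B_j$. Testing (16) with this $\varphi_j$ yields
$$cY^2\le\int y^2\varphi_j=\int yH\varphi_j+\varepsilon\int\Psi y\varphi_j+\int(\mu+\rho)u\varphi_j\le C\varepsilon Y.$$
Hence $Y\le C\varepsilon$ in every case.

(iii) *The pattern.* Now $\|Hy\|_*\le C\varepsilon^2$, so Lemma 3.3 gives (21) with $x_j=y(\xi_j)/\varepsilon$. From (15), (16) and (22) we get
$$|P(t^0+x)-e^0|_\infty\le C\eta^2\|\rho\|_*/r+o(1).$$
By (11) this implies $|P(t^0+x)|_\infty\le\eta$. If $\|\rho\|_*\le c_0r$ and $c_0$ is small, it also implies $|P(t^0+x)|_\eta\le1/5$. Lemma 3.2 a) and (21) prove a).

(iv) *Exact solutions.* Let $\sigma$ be valid, $t\in Q_\sigma$ and $x=t-t^0$. Apply Lemma 3.3 with $a=\varepsilon x$ and $h=y^2-\varepsilon\Psi y-\mu(u_{\rm ref}+y)$. As a function of $y$, this defines a self-map of a ball of radius $C\varepsilon$ in $L^\infty(\Omega)$, with Lipschitz constant $O(\varepsilon)$. Its fixed point $y(t)$ satisfies (21) and
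$$\mathcal N(y(t))=\sum_j\zeta_j(t)\psi_j,$$
where $\zeta$ is continuous in $t$.

By (22), $\int\mathcal N(y(t))\varphi_j=-\gamma\varepsilon^2(P_j(t)-e_j(t))$ with a continuous $e$ satisfying $|e|_\eta\le1/5$. Lemma 3.2 b) provides a $t$ for which all these integrals vanish. Diagonal dominance gives $\zeta(t)=0$. Thus $u=u_{\rm ref}+y$ and $w=\omega+\mu-y$ solve (1), with $\rho=0$ and pattern $\sigma$.

(v) *Their norms.* From (21) and $L^3\le CR^3N$ we find
$$\|y\|^2\le C\varepsilon^2\sum_jx_j^2+C\varepsilon^4L^3=C\varepsilon^2\sum_jx_j^2+o(\varepsilon^2N).$$
We always have $\sum_jx_j^2\le CN$. If $\sigma$ is hot on $T$, then $x_j^2\le C\eta$ on $T$ and at all leaves, so $\sum_jx_j^2\le C\eta N$ by Lemma 3.1 d). Finally, $\|\mu\|_{H^1}\le C\varepsilon^2$, and (4) and (5) give $\|y\|_{H^1}\le C\|\mu-y\|$. This proves b). $\square$

## 4 Lower bounds for the identification problem

In this section we take $\beta=\alpha$. The first result needs no hypothesis from complexity theory.

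**THEOREM 4.1** *There are constants $c,C>0$ and smooth, uniformly bounded, noise-free data with $w_{\rm ref}=\omega$, arbitrarily small $r>0$ and $L\le C\log(1/r)$, such that the following holds.*

a) *Consider a continuous path in $E$ that starts at $(u_{\rm ref},w_{\rm ref})$ or at the solution of (P) for $\alpha=1$. If $\|u+w-m\|\le r$ along the path, then $J\ge cr^2$ along the path for every $\alpha$. In contrast, $\inf_EJ\le C\alpha r$.*

b) *For some $\alpha\in[cr,Cr]$, problem (P) has at least two global solutions.*

*Proof* Fix any formula and a small $\eta$, and let $R\to\infty$. In this proof, constants may depend on these two choices. Then $r\asymp\varepsilon^2$ and $L\le C\log(1/r)$.

a) Let $E_r=\{(u,w)\in E:\|\rho\|\le r\}$. Let $E^0\subset E_r$ consist of the pairs with $\|y\|_\infty\le c_0$ and pattern $\sigma^0$. By Theorem 3.4 a), $E^0$ is open and closed in $E_r$ with respect to uniform convergence of $y$. It contains both starting points, since $\|y\|_\infty\le Cr=o(\varepsilon)$ there by Theorem 2.1. The path therefore stays in $E^0$.

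Since $\sigma^0$ is not valid, $J\ge c_0^2r^2/2$ on $E^0$. The exact solution with the all-cold pattern has $J\le C\alpha\varepsilon^2\le C\alpha r$.

b) Choose $\alpha_0=cr$ so small that $\inf_EJ<c_0^2r^2/2$ for $\alpha=\alpha_0$. For $\alpha\in[\alpha_0,1]$, every pair that is at least as good as the reference pair lies in $E_r$ and has $\|w-\omega\|_{H^1}^2\le r/c$. For small $r$, estimate (6) shows that the pairs with these two properties form a compact subset of $L^\infty(\Omega)\times L^2(\Omega)$. On this set $J$ is lower semicontinuous, and it is uniformly continuous in $\alpha$. Hence minimizers exist, and limits of minimizers are minimizers.

The set of $\alpha$ with a minimizer in $E^0$ is thus closed, and so is the set of $\alpha$ with a minimizer outside $E^0$. The first contains $1$, the second contains $\alpha_0$, and together they cover $[\alpha_0,1]$. So they have a common point. By Theorem 2.1 it satisfies $\alpha\le Cr$. $\square$

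*Remark 1* Along a differentiable branch of stationary points of (P) we have $dJ/d\alpha=\frac12\|w-w_{\rm ref}\|_{H^1}^2\ge0$. If such a branch is followed downwards from the solution for $\alpha=1$, then $J\le r^2/2$ on it, and part a) applies. As long as the branch exists, its value exceeds the optimal one by a factor of at least $cr/\alpha$.

We turn to arbitrary algorithms. An *input* consists of $L$, a rational $\alpha$, and functions $f$ and $m$ given by rational values on a uniform voxel grid. The constants $w_{\rm ref}=\omega$ and $g=\omega-1$ are fixed. A *$K$-approximation* is a number between $\inf_EJ$ and $K\inf_EJ$.

We use ETH in the following form, which is equivalent to the usual one by [10]: for some $s>0$, satisfiability of formulas with $n$ clauses of three literals cannot be decided in time $O(2^{sn})$.

**THEOREM 4.2** *Let $K\ge1$.*

a) *For every $\vartheta\in(0,1)$, computing a $K$-approximation is NP-hard on inputs with $r\le\alpha^{1-\vartheta}$.*

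b) *Assume ETH, and let $h(\alpha)/\log^{3/2}(1/\alpha)\to\infty$ as $\alpha\to0$. Then no algorithm computes a $K$-approximation for all inputs with $r\le\alpha h(\alpha)$ in time polynomial in $1/\alpha$ and the input length.*

*Both statements remain true if a constraint $w\ge\underline w$ with a fixed $\underline w<\omega$ is added to (P).*

*Proof* (i) *Parameters.* We fix a small $\eta$, depending on $K$. Let $n$ be large and $\alpha\le n^{-4}$. Increasing $R$ by one decreases $\varepsilon^2$ by a factor less than $30$. We can therefore choose $R$ with
$$\eta^{-5}\alpha N\le\varepsilon^2\le100\,\eta^{-5}\alpha N.$$
Then $\varepsilon^2N\to0$ and $R\to\infty$ as $n\to\infty$. Put $J_0=\alpha\varepsilon^2N$. By (13), (15) and Lemma 3.1 d),
$$r\le C_\eta n^{3/2}\alpha,\qquad L\le C_\eta\sqrt n\,\log(1/\alpha),\qquad \alpha^2\le J_0\le C\eta r^2. \tag{23}$$

(ii) *The gap.* If $\mathcal F$ is satisfiable, Theorem 3.4 b) gives $\inf_EJ\le C\eta J_0$. The pair used here satisfies $w\ge\omega-C\varepsilon\ge\underline w$.

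Let $\mathcal F$ be unsatisfiable, and consider a pair with $J\le J_0$. Then $\|w-\omega\|^2\le2\varepsilon^2N$, so $\|y\|_\infty\le c_0$ by (6). Moreover, $\|\rho\|\le C\sqrt\eta\,r\le c_0r$. The pattern of the pair is valid, and hence cold on $T$. By (20), $\|y\|^2\ge c\varepsilon^2N$. Since $\|w-\omega\|\ge\|y\|-2r$, we conclude that $\inf_EJ\ge cJ_0$.

The constants $c$ and $C$ do not depend on $\eta$. We choose $\eta$ such that $c>4KC\eta$.

(iii) *Rounding.* Replace $f$ and $m$ by voxel functions with $L^2$-error at most $\alpha^2$. For large $n$ this takes time $\alpha^{-C}$, and it changes $r$ by $O(\alpha^2)$. If $\|w-\omega\|^2\le2\varepsilon^2N$, then by §2.1 it changes $\sqrt J$ by $O(\alpha^2)$, which is negligible compared with $\sqrt{J_0}\ge\alpha$. All other pairs have $J>J_0$ before and after rounding. Thus a $K$-approximation for the rounded input decides whether $\mathcal F$ is satisfiable.

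(iv) *Choice of $\alpha$.* For a), take $\alpha=n^{-k}$ with an integer $k\ge\max\{4,2/\vartheta\}$. Then (23) gives $r\le\alpha^{1-\vartheta}$ for large $n$, and the reduction is polynomial.

For b), fix an arbitrary rational $s>0$ and take $\alpha=2^{-\lceil sn\rceil}$. Then (23) gives $r\le\alpha h(\alpha)$ for large $n$. A polynomial algorithm would decide satisfiability in time $O(2^{C'sn})$ with $C'$ independent of $s$. This contradicts ETH. $\square$

## 5 Temperature bounds

We now drop the regularization and ask what the image guarantees about the temperature. Let $M,\underline w\ge1$ and $0<\delta\le1$ be rational. Suppose that $0\le f,g,m\le M$, with $g$ constant. For $w\ge\underline w$, the solution of (1) satisfies $0\le u(w)\le M$. The perfusions consistent with the image at noise level $\delta$ form the set
$$S_\delta=\{w\in L^\infty(\Omega):\ w\ge\underline w,\ \|u(w)+w-m\|_\infty\le\delta\},$$
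which we assume to be nonempty. Let $u_\delta^-(\xi)$ and $u_\delta^+(\xi)$ be the infimum and the supremum of $u(w)(\xi)$ over $S_\delta$. We call $U^-$ and $U^+$ a *$K$-sharp lower bound* and a *$K$-sharp upper bound* at $\xi$ if, respectively,
$$u^-_{K\delta}(\xi)-K\delta\le U^-\le u^-_\delta(\xi),\qquad u^+_\delta(\xi)\le U^+\le u^+_{K\delta}(\xi)+K\delta.$$
In statements about running time, $M$, $\underline w$ and $\delta$ are fixed. The input consists of $L$, rational $g$ and $\xi$, and voxel functions $f$ and $m$.

**THEOREM 5.1**

a) *A $2$-sharp lower bound at all points is obtained from $C(M)\,\delta^{-1}\log(2/\delta)$ linear elliptic problems, regardless of $L$.*

b) *A $7M$-sharp upper bound can be computed in time $2^{O(L^2)}$ times a polynomial in the input length.*

c) *There are $M$ and $\underline w$ such that, for every $K\ge1$ and every sufficiently small $\delta$, computing a $K$-sharp upper bound is NP-hard. Under ETH it cannot be done in time $2^{o(L^2)}$ times a polynomial in the input length.*

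*Proof* a) We use the classical monotone iteration [15]. Let $h=m+2\delta$, which is at least one because $S_\delta\ne\emptyset$. Starting from $u_0=0$, solve
$$(-\Delta+h)u_{k+1}=f+u_k^2,\qquad \partial_\nu u_{k+1}+u_{k+1}=g.$$
For $w\in S_{2\delta}$ we have $(-\Delta+h)u(w)\ge f+u(w)^2$. By induction, $u_k\le u_{k+1}\le u(w)$. The limit $u_*$ is the temperature belonging to the perfusion $h-u_*\ge w$, which lies in $S_{2\delta}$. Hence $u_*=u^-_{2\delta}$.

To estimate the rate, take $w\in S_\delta$ and put $z=u(w)-u_*\in[0,M]$. Then
$$A_hz\ge2u_*z+\delta u_*\ge\Big(1+\frac\delta{2M}\Big)2u_*z.$$
The errors $e_k=u_*-u_k$ satisfy $A_he_1\le Mu_*$ and $A_he_{k+1}\le2u_*e_k$. By comparison,
$$0\le e_k\le\frac M\delta\Big(1+\frac\delta{2M}\Big)^{1-k}z,$$
and a) follows with $U^-=u_k(\xi)$.

b) For $w\in S_\delta$, both $\Delta u(w)$ and $\partial_\nu u(w)$ are bounded in terms of $M$. After reflection, $u(w)$ is the convolution of $G$ with a bounded volume density and a bounded surface density on the reflection planes. It is therefore Hölder continuous, uniformly in $L$.

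Consequently there is a grid, with mesh size depending only on $M$ and $\delta$, such that every such $u(w)$ is within $\delta$ of a voxel function $V$ with values in $\delta\mathbf Z\cap[0,M+1]$. Put $w_V=\max\{\underline w,m-V\}$. If $V$ approximates $u(w)$ in this way, then $|w_V-w|\le2\delta$. With (4) we get
$$m-V\ge\underline w-2\delta,\qquad |u(w_V)-V|\le3M\delta.$$

Cut $\Omega$ into $L$ layers of thickness one. Accept a voxel function $V$ if on each layer $m-V\ge\underline w-2\delta$, and a $\delta$-accurate approximation of $\sup|u(w_V)-V|$ over the layer is at most $4M\delta$. All the approximants above are accepted. Conversely, an accepted $V$ satisfies $|u(w_V)-V|\le5M\delta$, and hence $w_V\in S_{7M\delta}$. So $U^+=\delta+\max V(\xi)$, with the maximum taken over accepted $V$, is $7M$-sharp.

By (3), the values of $w_V$ at distance more than $\ell$ from a point change the temperature there by at most $M^2\int_{|\xi|>\ell}G$. The test for one layer can thus be carried out using $V$ on a bounded number of neighboring layers only. It requires one linear problem to be solved to fixed accuracy, which takes polynomial time. There are $2^{O(L^2)}$ choices of $V$ on these layers. Dynamic programming from layer to layer computes $U^+$ in the stated time.

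c) Fix $\eta$ and $R$ once and for all, and use the data (14). Then $L=O(\sqrt n)$. We may assume that $c_0$ is rational, and we put $\underline w=\omega-c_0/2$. Round $f$ and $m$ to voxel functions with uniform error at most $\delta/2$. The input has length $O(L^3)$. By (4), rounding changes each temperature by at most $\delta/2$ and each misfit by at most $\delta$. In particular, the perfusions of Theorem 3.4 b) belong to $S_\delta$.

Let $w\in S_{K\delta}$, and let $y$ and $\rho$ refer to the unrounded data. For small $\delta$ we have $\|\rho\|_\infty\le\varepsilon^2$ and $\|\rho\|_*\le c_0r$. In order to apply Theorem 3.4 a), we must show $\|y\|_\infty\le c_0$. The constraint $w\ge\underline w$ gives $y=\rho+\mu+\omega-w\le c_0$.

For the bound from below let $\Phi=\varepsilon+\sum_j\varphi_j$ and $s=\sup(-y/\Phi)$. Suppose that $s\ge\Lambda\varepsilon$ for a large absolute constant $\Lambda$. Outside the balls $B_j$, (17) gives $(H+\varepsilon\Psi)\Phi\ge\varepsilon/2$. Inside them, $(H+\varepsilon\Psi)\Phi\ge-C\varepsilon$ and $\Phi\ge c$. In both cases
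$$(H+\varepsilon\Psi)(s\Phi)+(s\Phi)^2\ge s\varepsilon/2.$$
By (16), $(H+\varepsilon\Psi)y-y^2\ge-C\varepsilon^2$. Adding the two inequalities, we find that $z=y+s\Phi\ge0$ satisfies
$$(H+\varepsilon\Psi+s\Phi-y)z\ge\varepsilon^2\ \text{ in }\Omega,\qquad \partial_\nu z+z=s\varepsilon\ \text{ on }\partial\Omega.$$
Hence $(-\Delta+k)z\ge\varepsilon^2$ for some constant $k>0$. The maximum principle gives $z\ge\min\{\varepsilon^2/k,s\varepsilon\}>0$, contrary to the definition of $s$. Thus $y\ge-\Lambda\varepsilon\Phi\ge-c_0$.

Every $w\in S_{K\delta}$ therefore has a valid pattern. Let $U^+$ be a $K$-sharp upper bound at $\xi_{j_0}$. By Lemma 3.1 b) and (20),
$$\begin{aligned}
U^+-u_{\rm ref}(\xi_{j_0})&\ge-C\eta\varepsilon-\delta &&\text{if $\mathcal F$ is satisfiable},\\
U^+-u_{\rm ref}(\xi_{j_0})&\le-\varepsilon+C\eta\varepsilon+(K+1)\delta &&\text{otherwise}.
\end{aligned}$$
For small $\eta$ and $\delta$ these two ranges are at least $\varepsilon/2$ apart, so $U^+$ decides satisfiability. Since $L^2=O(n)$, both assertions follow. $\square$

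## 6 Conclusion

Uniformly in the size of the body, $r\le c\alpha$ is the right condition for (P) to have a unique global solution that the SQP method finds. Under ETH, no polynomial algorithm enlarges this range by more than a factor of order $\log^{3/2}(1/\alpha)$. We do not know whether part of this factor can be gained. For temperature bounds the exponent $L^2$ is optimal under ETH: sufficient heating can be certified cheaply, while the absence of overheating in general cannot.

These are worst-case statements. The domain grows with the formula, the heat source is designed freely rather than derived from an antenna field, and the noise level in Theorem 5.1 c) is a very small constant. They show that an efficient global method for larger misfits must use more information than the smoothness, positivity and boundedness of the data.
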